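# Classifying the First-Order Theories of Algebraic (Co)datatypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SMT-LIB semantics of algebraic (co)datatypes, a selector applied to the wrong constructor returns an unspecified value. Zaiser and Ong gave a declaration for which this makes the first-order theory undecidable. We determine the degree of the theory for every finite signature of datatypes, codatatypes, uninterpreted sorts and uninterpreted functions in which no datatype is mutually recursive with a codatatype. Satisfiability is either decidable or complete for one of the classes $\Pi^0_1$, $\Sigma^1_1$, $\Sigma^1_3$ and $\Sigma^2_1$, and the case can be computed from the signature. All five cases arise from the selectors of a sum type. The decidable case includes polymorphic lists and streams, with arbitrary quantifiers. In the last case, some sentence is satisfiable if and only if the continuum hypothesis holds.

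## 1 Introduction

Algebraic datatypes describe the data of functional programs, and codatatypes describe infinite data such as streams. Both are available as background theories in SMT solvers [3, 20]. As long as formulae mention only constructors, their first-order theory is well understood. Mal'cev [18] proved decidability for finite trees, and further decision procedures are due to Maher [17], who also treats infinite trees, and to Comon and Lescanne [6]. Djelloul, Dao and Frühwirth [7] added a finiteness predicate, and Zaiser and Ong [22] extended their procedure to sorts with finitely many constructors.

Declarations also introduce selectors. Consider the following three, where $A$ and $B$ stand for sorts.

```
data   nat    = zero | succ(pred: nat)
codata stream = cons(head: bool, tail: stream)
data   either = left(l: A) | right(r: B)
```

The SMT-LIB standard [2] leaves `pred(zero)` and `r(left(x))` unspecified. The former is just an unknown number, but the latter is an unknown function from $A$ to $B$. Quantifier-free formulae are decidable nevertheless [20].

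With quantifiers, Zaiser and Ong used such a function to encode Post's correspondence problem in a purpose-built declaration [22, Theorem 3.2]. They recovered decidability by changing the semantics, so that selectors return default values. For finite trees with an unlimited supply of uninterpreted symbols, Kovács, Robillard and Voronkov observed that validity is $\Pi^1_1$-complete [16, Theorem 2], as it is for Presburger arithmetic with unary predicates [11].

These results do not say what happens for a given declaration under the standard semantics. Is there a decision procedure? If not, is there at least a complete proof system? In this work, we answer both questions. Table 1 shows the outcome for the declarations above.

| $A \backslash B$ | bool | $E$ | nat | stream |
|---|---|---|---|---|
| bool | decidable | decidable | decidable | decidable |
| $E$ | decidable | $\Pi^0_1$ | $\Sigma^1_1$ | $\Sigma^2_1$ |
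| nat | decidable | $\Sigma^1_1$ | $\Sigma^1_1$ | $\Sigma^1_3$ |
| stream | decidable | $\Sigma^2_1$ | $\Sigma^1_3$ | $\Sigma^2_1$ |

*Table 1: Satisfiability for* `either`*, where $E$ is an uninterpreted sort. Each undecidable problem is complete for the class shown.*

**Contributions.** Our main result (Theorem 4.4) is that the five cases in Table 1 are the only ones. It covers all finite signatures of (co)datatypes, uninterpreted sorts and uninterpreted functions without mutual recursion between a datatype and a codatatype. The case is read off a finite graph computed from the signature. This gives a decision procedure for every such signature that has one. For a single uninterpreted sort, the criterion is the classical one: unary predicates and at most one unary function [4, 19].

The two highest cases are specific to codatatypes, and in both of them satisfiability can depend on axioms beyond ZFC (Corollary 4.7). A precedent for $\Sigma^2_1$-completeness in verification is the logic HyperCTL\* [10]. The proof separates structures that code arbitrary relations from structures that decompose into trees, a division familiar from the work of Baldwin and Shelah [1]. To our knowledge, neither the decidability criterion for (co)datatypes nor the classification of the degrees was known before.

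**Outline.** Section 2 defines the theory, and Section 3 replaces selectors by uninterpreted functions. Section 4 states the classification. Sections 5 and 6 present the lower and upper bounds. Full proofs are in the appendix. We work in ZFC, write $\mathfrak c$ for $2^{\aleph_0}$ and $\bar x$ for a tuple, and abbreviate "monadic second-order" as MSO.

## 2 (Co)Datatypes

A *signature* $\Sigma$ has finitely many sorts. Each is a *datatype*, a *codatatype* or a *parameter*, that is, an uninterpreted sort such as the element type of a polymorphic list. Each (co)datatype $s$ has finitely many *constructors* $C: s_1\times\dots\times s_n\to s$, with *selectors* $\mathrm{sel}^i_C: s\to s_i$. There may also be finitely many uninterpreted function symbols. Predicates are treated as functions into a two-element datatype.

A sort $s$ *contains* $t$ if one gets from $s$ to $t$ by passing zero or more times to an argument sort of a constructor. It is *recursive* if it contains itself through at least one such step. The *group* of $s$ consists of the sorts that both contain $s$ and are contained in it. We require that no group has both a datatype and a codatatype. Otherwise, the two kinds may be nested freely.

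**Semantics.** Choose a nonempty set of *atoms* for each parameter. A *value* is a well-sorted, finite or infinite tree of constructors and atoms in which no infinite path eventually stays in datatypes. As usual, we require that every sort has a value. A value is *rational* if it has finitely many distinct subtrees.

A *structure* chooses the atoms and interprets each sort as the set of all its values. Constructors build trees, selectors satisfy $\mathrm{sel}^i_C(C(\bar x))=x_i$, and everything else is arbitrary. We write $\mathrm{Sat}(\Sigma)$ for the set of first-order $\Sigma$-sentences, with equality, that are true in some structure. The *theory* of $\Sigma$ consists of those true in all structures.

A *context* $c:t\to s$ is a value of sort $s$ in which one subtree of sort $t$ is replaced by a hole. It exists exactly if $s$ contains $t$. It acts as an injective function, which is definable from the finitely many *side values* next to the path to the hole. A *loop* is a context $s\to s$ whose hole is not the root.

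The class $\Pi^0_1$ consists of the complements of recursively enumerable sets, and the classes $\Sigma^1_n$ form the analytical hierarchy. A set of numbers is $\Sigma^2_1$ if it is defined by a formula $\exists\mathcal A\subseteq 2^\omega.\,\psi$, where $\psi$ quantifies over numbers and sets of numbers. Completeness refers to many-one reductions.

## 3 Relationship with Uninterpreted Functions

We first make the unspecified part of each selector explicit and remove the finite sorts.

**Definition 3.1.** A *normal signature* has constructors but no selectors, and all its sorts are infinite when the parameters are infinite. Its uninterpreted symbols are of two kinds:

- *links*, which are unary functions $f:s\to t$;
- *colorings*, which partition a sort $s$ into a fixed number $n\ge2$ of unary predicates, possibly empty.

The domain $s$ of each symbol is a parameter, a recursive sort or a *tuple sort*. The latter is a datatype with one constructor, which has at least two arguments, each a parameter or a recursive sort.

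**Theorem 3.2.** *From a signature $\Sigma$ one can compute a normal signature $\Sigma'$ such that $\mathrm{Sat}(\Sigma)$ and $\mathrm{Sat}(\Sigma')$ reduce to each other.*

*Proof idea.* For distinct constructors $C,D$ of a sort, $\mathrm{sel}^i_D(C(\bar x))$ is an uninterpreted function of $\bar x$, as observed in [22]. The rest consists of finite case splits. See Appendix A. ∎

**Example 3.3.** Take `either` with $A=$ `stream` and $B=$ `nat`. The constructor `cons` splits into two unary constructors, one for each Boolean. The term `pred(zero)` becomes an existentially quantified variable. The selectors `r` and `l` leave two links, from `stream` to `nat` and back.

## 4 Analyzing Signatures

The degree of a normal signature depends on whether arbitrary binary relations can be stored, and on which sorts. The following notions locate the places where this is possible.

**Definition 4.1.** The *sort graph* has the sorts as vertices and two kinds of edges:

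- an edge $s\to t$ for each argument of sort $t$ of each constructor of $s$;
- an edge $E\to t$ for each link with codomain $t$ and each parameter $E$ contained in its domain.

A sort is *observed* if it is a parameter or is reachable, in zero or more steps, from the domain of a link or coloring. We write $O$ for the set of observed sorts. It is closed under edges.

**Definition 4.2.** A *fork* is either

- a constructor of an observed sort that has at least two arguments, or
- a parameter $E$ that is contained in the domains of two links, or in a link's domain other than $E$ itself.

A fork *leads to* $t$ if some path that begins with one of its edges ends in $t$.

A recursive codatatype is a *Cantor sort* unless every sort in its group has exactly one constructor with an argument in the group, and this constructor is unary.

For instance, `stream` is a Cantor sort, whereas the coinductive version of `nat` is not.

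**Definition 4.3.** The *level* of a normal signature is given by the first applicable line below.

- **Level 4.** A fork leads to a Cantor sort, or some link has a domain containing a Cantor sort and a codomain containing a Cantor sort or a parameter.
- **Level 3.** The domain of some link contains a Cantor sort.
- **Level 2.** A fork leads to a recursive sort, or the domain of some link contains a recursive sort.
- **Level 1.** There is a fork.
- **Level 0.** None of the above holds.

The level of an arbitrary signature is that of the normal signature computed in Theorem 3.2.

**Theorem 4.4.** *Let $\Sigma$ be a signature as in Section 2. Then $\mathrm{Sat}(\Sigma)$ is*

| level 0 | level 1 | level 2 | level 3 | level 4 |
|---|---|---|---|---|
| decidable | $\Pi^0_1$-complete | $\Sigma^1_1$-complete | $\Sigma^1_3$-complete | $\Sigma^2_1$-complete |

*Proof.* Combine Theorem 3.2 with Theorems 5.2, 6.4 and 6.5. ∎

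**Example 4.5.** The following signatures declare no uninterpreted functions.

1. If every sort has at most one non-constant constructor, no links or colorings arise, so the level is 0. This covers lists, options, streams and trees with data at their inner nodes, over any parameters.
2. For `either` with $A=B=E$, there are two links on $E$, so the level is 1. With two different parameters, each has one link and the level is 0.
3. Example 3.3 has no fork, and its link from `stream` to `nat` gives level 3.
4. Bit strings, with one constant and two unary constructors, have level 2 as a datatype and level 4 as a codatatype. So the additional dummy sort in the undecidability proof of [22] is not needed.

Without parameters and uninterpreted functions, which is the setting of [22], the decidability criterion can be stated directly.

**Corollary 4.6.** *Let $\Sigma$ have no parameters and no uninterpreted functions. Its theory is decidable if and only if the following holds whenever $C,D$ are distinct constructors of one sort, $C$ builds infinitely many values and $D$ builds at least two:*

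1. *$D$ builds only finitely many values, and*
2. *no constructor occurring in a value with root $C$ has two arguments of infinite sort.*

*Otherwise the theory is $\Pi^1_1$-hard.*

**Corollary 4.7.** *Let $\Sigma$ be a signature as in Section 2.*

1. *Its theory is recursively enumerable if and only if its level is at most 1.*
2. *At levels up to 2, forcing cannot change whether a sentence is satisfiable.*
3. *At levels 3 and 4, there is a sentence that is, provably in ZFC, satisfiable if and only if a nonconstructible real exists.*
4. *At level 4, there is a sentence that is, provably in ZFC, satisfiable if and only if the continuum hypothesis holds.*

## 5 Lower Bounds

From now on, signatures are normal. A reduction cannot introduce new symbols, so it has to store all its data in the given ones, of which there may be only one.

Let $T_s$ be the set of values of sort $s$ when each parameter has $\mathfrak c$ atoms. A pair of sorts $(s,t)$ *codes relations* if a single formula $\rho(x,y,\bar p)$ defines every nonempty relation $R\subseteq T_s\times T_t$, for a suitable choice of links, colorings and $\bar p$. Likewise, $s$ *codes $\kappa$-partitions* if a single formula defines every equivalence relation on $T_s$ with at most $\kappa$ classes.

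**Theorem 5.1.** *Let $\mathcal X$ be the set of all sorts, of all recursive sorts, or of all Cantor sorts. If a fork leads to a sort in $\mathcal X$, then some pair $(s,t)$ with $s\in\mathcal X$ codes relations.*

*Proof idea.* A fork stores a set of pairs, and the path to $s$ carries their first components to $s$. Choosing a shortest path keeps the two tasks from interfering. See Appendix B. ∎

**Theorem 5.2.** *At levels 1, 2, 3 and 4, $\mathrm{Sat}(\Sigma)$ is hard for $\Pi^0_1$, $\Sigma^1_1$, $\Sigma^1_3$ and $\Sigma^2_1$, respectively.*

*Proof idea.* A partition of a recursive sort can describe standard arithmetic with an arbitrary set $Z$. On a Cantor sort, it can also label every infinite bit sequence. With $\mathfrak c$ labels, this gives second-order arithmetic with an arbitrary set of reals.

With countably many labels, a sequence carries only finite information. However, we can spread an infinite witness over the labels of its successive tails. Doing so for one sequence from each class of sequences with a common tail expresses a statement $\exists Z\,\forall\alpha\,\exists\gamma$. See Appendix B. ∎

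## 6 Decision Procedure and Upper Bounds

We view a structure as a graph whose vertices are the values. Unary predicates record sorts, root constructors and colors. A value $x$ has a labeled *arrow* to each immediate subtree, and to $f(x)$ for each link $f$ on its sort. Formulae translate effectively between the two views. Subgraphs are allowed to be empty.

The unobserved sorts may have constructors of any arity. Our first step removes them, apart from the values that links point to.

**Definition 6.1.** Let $B\supseteq O$ be a set of sorts. A *$B$-core* of a structure is a set of values that is closed under arrows, contains all values of the sorts in $B$, and omits infinitely many values of each recursive sort outside $B$.

**Theorem 6.2.** *From a sentence $\phi$ and a set $B\supseteq O$ one can compute a sentence $\phi^B$ such that, for every structure $M$ and every $B$-core $K$ of $M$, we have $M\models\phi$ if and only if $K\models\phi^B$.*

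*Proof idea.* We eliminate quantifiers relative to $K$, using unification and the independence of disequations as in [5, 17, 7]. See Appendix C. ∎

A *word* is a value of an observed sort that is an infinite sequence of unary constructors. Let $W$ be the graph of all words, with their root constructors and the arrows to their tails. It does not depend on the structure. It has bounded degree, so its connected components are countable. A word is *aperiodic* if it is not ultimately periodic. This property is constant on each component, and we call components aperiodic or periodic accordingly.

**Theorem 6.3.** *Given an MSO sentence $\psi$, one can compute the number of periodic and the number of aperiodic components of $W$ that satisfy $\psi$. The latter is $0$ or $\mathfrak c$. Moreover, the MSO theory of $W$ is decidable.*

*Proof idea.* A component is a regular decoration of an infinite path or a cycle with trees. By Rabin's theorem, it remains to count the aperiodic words in an $\omega$-regular language and the primitive words in a regular language. See Appendix C. ∎

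**Theorem 6.4.** *At level 0, $\mathrm{Sat}(\Sigma)$ is decidable. At level 1, it is $\Pi^0_1$.*

*Proof idea.* The values at and below forks form a finitely axiomatizable part of the core, which is empty at level 0. Every other value in the core has at most one arrow. We treat the words by Theorem 6.3 and the rest by Rabin's theorem on one unary function. See Appendix C. ∎

**Theorem 6.5.** *At levels 2, 3 and 4, $\mathrm{Sat}(\Sigma)$ is $\Sigma^1_1$, $\Sigma^1_3$ and $\Sigma^2_1$, respectively.*

*Proof idea.* At level 4, a model of size at most $\mathfrak c$ suffices. At levels 2 and 3, we guess a countable part of a core. We then require that every missing component of $W$ can be filled in with local patterns that already occur infinitely often. This statement is $\Sigma^1_3$. At level 2, there are only finitely many patterns, and Theorem 6.3 decides the second condition. See Appendix C. ∎

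## 7 Conclusion

We have classified the first-order theories of (co)datatypes under the standard semantics of selectors. Many common declarations are decidable without default values. On the other hand, an unspecified function from streams to numbers already makes satisfiability depend on set theory. We have not analyzed the running time of the decision procedure. Restricted quantifier prefixes, built-in arithmetic, and mutual recursion between datatypes and codatatypes remain to be classified.

## A Omitted proofs from Sections 3 and 4

**Lemma A.1.** *Suppose that every parameter has at least two atoms.*

1. *A sort has at least two values if and only if it contains a parameter or a sort with two constructors. Every loop $c$ on such a sort misses some value $a$, and then $a,c(a),c^2(a),\dots$ are distinct.*
2. *In a normal signature, a Cantor sort has two loops with disjoint images, and at least $\mathfrak c$ values.*
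3. *In a normal signature, a sort containing no Cantor sort has only rational values.*

*Proof.* (1) Contexts are injective, which gives one direction. Conversely, without parameters and with one constructor per sort, there is only one tree. If $c$ were surjective, every value would equal $c(c(\cdots))$. Distinctness follows from injectivity.

(2) Some sort $t$ in the group of $s$ has two constructors with an argument in the group, or one such constructor with a further argument. That argument can take two values. In both cases, we get two contexts into $t$ with disjoint images. Precompose them with contexts from $s$, and postcompose both with one context $t\to s$. This gives loops $c_0,c_1$ with disjoint images. The trees $c_{\beta(0)}(c_{\beta(1)}(\cdots))$ for $\beta\in2^\omega$ are distinct, and they are values because the group consists of codatatypes.

(3) Every infinite path eventually stays in a group of codatatypes that are not Cantor sorts. From there on, the subtree is a periodic sequence of unary constructors determined by its sort. After cutting off these subtrees, the value is finite by König's lemma. ∎

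**Proof of Theorem 3.2.** Call a sort *small* if it is finite when the parameters are infinite. By Lemma A.1(1), a recursive sort is a singleton or infinite, and we can tell which. Any other (co)datatype is a finite sum of products of sorts from lower groups. Hence the small sorts and their values can be computed.

*Step 1.* For distinct constructors $C,D$ of a sort, introduce a function symbol for each $\mathrm{sel}^i_D(C(\bar x))$. Each selector is now definable by cases, and we remove it.

*Step 2.* In the sorts that are not small, split each constructor into one copy for each choice of values for its small arguments, and drop those arguments.

*Step 3.* Split function symbols on their small arguments in the same way. If a function has an argument of a non-recursive (co)datatype, replace it by one function for each constructor, taking that constructor's arguments instead. Repeat this until all arguments are parameters or recursive sorts that are not small. The process terminates because argument sorts move to lower groups.

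*Step 4.* Replace functions without arguments by existentially quantified variables. Remove functions into singletons, and turn the other functions into small sorts into colorings. Expand quantifiers over small sorts into finite case distinctions, and remove these sorts.

*Step 5.* Make every symbol with several arguments unary by introducing a tuple sort.

Dropping a constant in favor of an existential variable preserves satisfiability, and so does adding an unused constant. All other changes are effective interpretations in both directions that match the structures of the two signatures. ∎

**Proof of Corollary 4.6.** Without parameters, every sort of the normal signature contains a recursive sort. So the level is 0 if there are no links and no forks, and at least 2 otherwise.

The functions $\mathrm{sel}^i_D(C(\bar x))$ leave a link or coloring exactly if $C$ builds infinitely many values and $D$ at least two. In that case, they leave a link exactly if condition 1 fails. Suppose there are no links. Then a fork is a constructor in a sort contained in a recursive argument left by Step 3, or a tuple constructor from Step 5. These arise exactly from the constructors excluded by condition 2. ∎

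**Proof of Corollary 4.7.** Part 1 follows from Theorem 4.4. All our reductions are proved correct in ZFC. So part 2 follows from the absoluteness of $\Sigma^1_1$ statements, and part 3 from the fact that the set of constructible reals is $\Sigma^1_2$ [15, Chapter 25]. The continuum hypothesis holds if and only if $2^\omega$ has a linear order in which each element has countably many predecessors. This is a $\Sigma^2_1$ statement, which gives part 4. ∎

## B Omitted proofs from Section 5

By Lemma A.1, $T_s$ has cardinality $\mathfrak c$ if $s$ contains a parameter or a Cantor sort, and is countably infinite otherwise.

**Proof of Theorem 5.1.** Among the paths that begin with an edge of a fork and end in $\mathcal X$, choose a shortest one. Let $s_1$ be the target of its first edge and $s$ its end. By minimality, no later edge is repeated or belongs to a fork. So each later edge comes from a unary constructor, or from a link whose domain is a parameter that is not a fork.

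If there is a later edge, then $s$ is recursive. A cycle of constructor edges through $s$ then has only unary constructors, since otherwise a path of length one would exist. In this case, prolong the path by $N$ turns around the cycle, where $N$ is chosen below.

The later edges define a partial function $\pi$ from $s_1$ to $s$: a constructor edge removes that constructor, and a link edge applies the link. We construct a right inverse $\iota:T_s\to T_{s_1}$ by walking backwards. At a constructor edge, apply the constructor. At the edge of a link $h$ on a parameter $E$, assign a separate atom of $E$ to each value obtained so far, and prescribe that $h$ maps the atom to that value. We leave $\mathfrak c$ atoms of $E$ unused.

Given $R\subseteq T_s\times T_t$, it suffices to define $R'=\{(\iota(a),b)\mid(a,b)\in R\}$ while respecting these prescriptions. Indeed, $R(a,b)$ is equivalent to $\exists a'.\,R'(a',b)\land\pi(a')=a$. The sort $t$ depends on the fork.

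*Case 1: the fork is a parameter $E$.* Let $f_1$ be the link of the first edge. We claim that there are a link $f_2$ and contexts $c_1,c_2$ from $E$ into the domains of $f_1,f_2$ such that $f_1\ne f_2$ or the contexts have disjoint images.

If there is no second link, the domain of $f_1$ is a tuple sort or recursive. If some context from $E$ into it passes through a constructor with two arguments, vary a side value. Otherwise the domain is recursive, and two contexts of different depths have disjoint images. This proves the claim.

Neither link is used by $\pi$, because $E$ is a fork. Let $t$ be the codomain of $f_2$, and choose the links so that $e\mapsto(f_1(c_1(e)),f_2(c_2(e)))$ enumerates $R'$.

*Case 2: the fork is a constructor $C$.* Let $t$ be the sort of a second argument, and fix all others. Since the sort of $C$ is observed, one of the following applies.

(a) There is a context $c$ from this sort into the domain of a link or coloring $g$. This domain is not a parameter, so $\pi$ does not use $g$. Define $R'(a,b)$ by requiring that $g(c(C(a,b)))$ is a fixed value or color.

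(b) There is a context $c$ from this sort into the codomain of a link $g$, and a context $d$ from a parameter $E$ into its domain. Define $R'(a,b)$ by
$$\exists e.\ g(d(e))=c(C(a,b)),$$
and let the unused atoms of $E$ enumerate $R'$. If $\pi$ does not use $g$, we use all atoms of $E$ for this.

If $\pi$ does use $g$, we must check that its prescribed values contribute no pairs. Each of them is a chain of unary constructors on an atom, or begins with at least $N$ unary constructors. If $N$ exceeds the depth of $c$, neither has the form $c(C(a,b))$. ∎

**Proof of Theorem 5.2.** *Level 1.* By Theorem 5.1, some pair $(s,t)$ codes relations. A relation $R$ determines a graph on its domain, in which distinct $x,x'$ are adjacent if $R(x,y)$ and $R(x',y)$ hold for some $y$. Every nonempty countable graph arises in this way. First-order satisfiability over graphs is $\Pi^0_1$-complete, since graphs interpret all structures of finite signature [13, Section 5.5]. By the Löwenheim–Skolem theorem, it reduces to $\mathrm{Sat}(\Sigma)$.

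*Partitions.* If $(s,t)$ codes relations, then $s$ codes $\mathfrak c$-partitions by the formula $\forall y.\,R(x,y)\leftrightarrow R(x',y)$. If $c$ is a context from $s$ into the domain of a link $f$ with codomain $t$, then $s$ codes $|T_t|$-partitions by $f(c(x))=f(c(x'))$. Consequently:

- at level 2, a recursive sort codes $\aleph_0$-partitions;
- at level 3, a Cantor sort codes $\aleph_0$-partitions;
- at level 4, a Cantor sort codes $\mathfrak c$-partitions.

Let $s$ be this sort and $\sim$ the defined relation. Each sentence below existentially quantifies $\bar p$ and all auxiliary values, and asserts that $\sim$ is an equivalence relation. We show that any model of the sentence proves the given statement, and that a suitable partition of $T_s$ gives a model if the statement is true.

*Level 2.* Take a loop $c$ and a value $a$, and let $Y=\{x\mid x\not\sim a\}$. Assert that $a$ is outside the image of $c$, that $Y=\{c(a)\}\cup c(Y)$, and that $c$ has no fixed point in $Y$. A value with infinitely many iterated $c$-preimages is the fixed point $c(c(\cdots))$. Hence $Y$ consists exactly of the distinct values $y_i=c^{i+1}(a)$. By Lemma A.1(1), these assertions can be met with an arbitrary partition of $Y$.

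Call the members of the class of $y_0$ *markers*. Assert that every marker is followed by eight non-markers and then a marker. The markers are then the $y_{9n}$. Assert that the $y_{9n+1}$ are pairwise inequivalent, and regard the class of $y_{9n+1}$ as the number $n$. Zero and successor are definable.

The classes at positions $9n+2,9n+3,9n+4$ list a ternary relation, and so do those at $9n+5,9n+6,9n+7$. Assert that these are the graphs of total functions on the numbers that satisfy the recursion equations of addition and multiplication. Finally, let $Z=\{n\mid y_{9n+8}\sim y_1\}$.

Every model now interprets $(\mathbb N,+,\cdot,Z)$, and every $Z\subseteq\mathbb N$ arises from a countable partition. So we can express any statement $\exists Z.\,\psi(Z)$ with $\psi$ arithmetical.

*Labels on a Cantor sort.* At levels 3 and 4, take loops $c_0,c_1$ as in Lemma A.1(2) and assert that their images are disjoint. Then the loops $d_i=c_1^i\circ c_0$ have pairwise disjoint images. Write $\ell_i(x)$ for the class of $d_i(x)$. When choosing a $\kappa$-partition, we can choose the maps $\ell_0,\dots,\ell_5$ independently, with at most $\kappa$ labels in total.

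Apply the construction for level 2 to the relation $\ell_0(x)=\ell_0(x')$. This makes certain labels into a copy of $(\mathbb N,+,\cdot,Z)$.

Say that $c_b(x)$ has *head* $b$ and *tail* $x$. Assert that $\ell_1$ takes numbers as values and that

- if $\ell_1(x)=0$, then $x$ has a tail with label $0$;
- if $\ell_1(x)=1$, then $x$ has no tail;
- if $\ell_1(x)=n+2$, then $x$ has a tail with label $n+1$.

Exactly one labeling satisfies this. Its set $X=\ell_1^{-1}(0)$ consists of all values whose tail can be taken forever. We can therefore identify $X$ with the whole of $2^\omega$.

*Level 4.* Define $\mathrm{Bit}(x,n)$ as $\exists y.\ \ell_3(y)=\ell_2(x)\land\ell_4(y)=n$. For all $x\in X$, assert that $\mathrm{Bit}(x,0)$ holds exactly if the head of $x$ is $1$, and that
$$\mathrm{Bit}(x,n+1)\leftrightarrow\mathrm{Bit}(\mathrm{tail}(x),n).$$
By induction, $\mathrm{Bit}(x,n)$ then means $x(n)=1$. With $\mathfrak c$ labels, this can be achieved by making $\ell_2$ injective and letting $(\ell_3,\ell_4)$ enumerate the required pairs. We have interpreted second-order arithmetic, together with the arbitrary set $\mathcal A=\{x\in X\mid\ell_5(x)=0\}$. This gives $\Sigma^2_1$-hardness.

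*Level 3.* A $\Sigma^1_3$ statement can be written as $\exists Z\,\forall\alpha\in2^\omega.\,P(Z,\alpha)$ with $P$ in $\Sigma^1_1$. Call two sequences *tail-equivalent* if some iterated tail of one equals some iterated tail of the other. Let $\mathrm{even}(\beta)$ be the subsequence of $\beta$ at even positions.

Let $Q(Z,\beta)$ say that $P(Z,\mathrm{even}(\beta'))$ holds for all $\beta'$ tail-equivalent to $\beta$. This adds only number quantifiers, so $Q$ is $\Sigma^1_1$. By Kleene's normal form,
$$Q(Z,\beta)\iff\exists\gamma\in\mathbb N^\omega\ \forall n.\ S(Z,\beta{\restriction}n,\gamma{\restriction}n),$$
where $S$ is arithmetical and closed under taking prefixes of equal length.

Consider the following countable set of states and transitions. Here $b$ is a bit, $u$ is a bit string, and $\sigma\in2^*$ and $\tau\in\mathbb N^*$ have equal length.
$$\begin{aligned}
\mathrm{wait}(m+1)&\xrightarrow{b}\mathrm{wait}(m),\\
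\mathrm{wait}(0)&\xrightarrow{b}\text{any per or run state},\\
\mathrm{per}(bu)&\xrightarrow{b}\mathrm{per}(ub),\\
\mathrm{run}(\sigma,\tau)&\xrightarrow{b}\mathrm{run}(\sigma b,\tau m)\quad\text{if }S(Z,\sigma b,\tau m).
\end{aligned}$$
The transition relation is arithmetical in $Z$. Assert that for every $x\in X$, the label $\ell_2(x)$ is the number of a state and
$$\ell_2(x)\xrightarrow{\mathrm{head}(x)}\ell_2(\mathrm{tail}(x)).$$
We claim that such a labeling exists if and only if $P(Z,\alpha)$ holds for all $\alpha$.

First, suppose that it exists, and fix $\alpha$. There are $\mathfrak c$ sequences $\beta$ with $\mathrm{even}(\beta)=\alpha$, so we can choose an aperiodic one. Some iterated tail $\beta_1$ of $\beta$ is not in a wait state. A state $\mathrm{per}(u)$ would force $\beta_1=u^\omega$, so its state is some $\mathrm{run}(\sigma,\tau)$. The states of the subsequent tails yield a witness for $Q(Z,\sigma\beta_1)$. Since $\beta$ is tail-equivalent to $\sigma\beta_1$, we obtain $P(Z,\alpha)$.

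Conversely, suppose that $P(Z,\alpha)$ holds for all $\alpha$, so that $Q(Z,\beta)$ holds for all $\beta$. In each aperiodic equivalence class, choose one $\beta$ and a witness $\gamma$. The iterated tails of $\beta$ are distinct, and we label the $n$-th by $\mathrm{run}(\beta{\restriction}n,\gamma{\restriction}n)$. Label each periodic sequence $u^\omega$, with $u$ shortest, by $\mathrm{per}(u)$. Every other sequence first reaches a labeled one after some number $m+1$ of tails, and we label it by $\mathrm{wait}(m)$. This labeling respects the transitions.

Only countably many labels are used, so we have proved $\Sigma^1_3$-hardness. ∎

## C Omitted proofs from Section 6

### C.1 Cores and words

**Proof of Theorem 6.2.** In this proof, a *term* $t$ is built from a variable by the partial functions $\arg_j$, which return the $j$-th immediate subtree. Atomic formulae with an undefined term are false. A formula is *simple* if it is a Boolean combination of

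- equations $t=t'$,
- tests $C(t)$ for the root constructor, and
- formulae $\theta^K(\bar t)$, saying that all of $\bar t$ lie in $K$ and $K\models\theta(\bar t)$.

The core contains all atoms and the domains and ranges of all links, as well as the domains of all colorings. Hence every atomic formula of the graph language can be written as a simple one. We show that simple formulae are effectively closed under existential quantification. This suffices, because a simple sentence speaks only about $K$.

*Step 1: quantifiers over $K$.* Consider $\exists w\in K.\,\psi(w,\bar y)$ with $\psi$ simple. Split cases on the truth of the basic subformulae without $w$, and on which terms in $\bar y$ lie in $K$. All defined terms in $w$ lie in $K$. So a basic subformula that mentions both $w$ and a term outside $K$ is false. What remains is a statement in $K$ about elements of $K$, and its quantification has the form $\theta^K(\bar t)$.

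*Step 2: reduction to equations.* Now consider $\exists x.\,\psi(x,\bar y)$. Split cases on the sort of $x$ and on its constructors, down to a depth that exceeds the length of every term. Continue until each unexpanded position has a parameter or recursive sort. This takes finitely many steps.

Name each position by a variable, with an equation $v=C(\bar v)$ for each expanded position. Split cases on which variables lie in $K$. Call those $\bar w$ and the others $\bar z$, and call terms in $\bar w,\bar y$ *outer terms*. Root tests on $\bar z$ are now decided, and formulae $\theta^K$ that mention $\bar z$ are false. Passing to disjunctive normal form gives disjuncts
$$\exists\bar w\in K.\ (\chi\land\exists\bar z.\,\delta).$$
Here $\chi$ is simple, and we may assume that it fixes the definedness and sorts of the outer terms that occur. The formula $\delta$ is a conjunction of all conditions $z_i\notin K$ and of well-sorted constraints $u=u'$, $u\neq u'$ and $u=C(\bar u)$. Each operand is one of the $\bar z$ or a defined outer term. By Step 1, it remains to make $\exists\bar z.\,\delta$ simple.

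*Step 3: unification.* Apply the following rules, moving conjuncts without $\bar z$ into $\chi$.

- Delete $z=z$. Eliminate any other equation $z=u$ or $u=z$ by substituting $u$ for $z$.
- For an outer term $t$, replace $t=C(\bar u)$ by $C(t)\land\bigwedge_j u_j=\arg_j(t)$.
- Given $z=C(\bar u)$ and $z=D(\bar u')$, return false if $C\ne D$. Otherwise replace the second equation by $\bar u=\bar u'$.

Each rule removes a variable, a constructor equation or a trivial equation, so the process terminates. Afterwards every equation has the form $z=C(\bar u)$, with at most one for each $z$.

Call the variables without an equation *holes*. A hole has a parameter or recursive sort. If this sort is in $B$, the disjunct is false. Otherwise the hole has infinitely many possible values outside $K$.

Given the holes and outer terms, the equations have a unique solution in trees. If a cycle of equations passes through a datatype, the solution is not a tuple of values and the disjunct is false. Otherwise it is a tuple of values.

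Call a variable *open* if it reaches a hole through zero or more equations, and *closed* otherwise. For a closed $z$ and an outer term $t$, the condition $t=z$ is expressible by a simple formula without $\bar z$. To see this, fix a path from $z$ to each variable $v$ reachable from it, taking the empty path for $z$. Replace $v$ by the term that follows this path from $t$, and assert the equations of these variables. Uniqueness of solutions shows that this is correct.

Consequently, $z\in K$ is simple for closed $z$, by Step 1 applied to $\exists w\in K.\,w=z$. For open $z$, the condition $z\notin K$ follows from the same condition on the holes, since $K$ is closed under subtrees.

*Step 4: disequations.* Given $u\ne u'$, descend simultaneously through the equations of both sides for as long as both have one. Only finitely many pairs are visited. If two constructors clash, the disequation is true. Otherwise $u=u'$ is equivalent to the conjunction of $v=v'$ over the visited pairs in which one side is a hole or an outer term. Discard pairs with identical sides.

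If no remaining pair mentions an open variable, the disequation is simple by Step 3 and does not depend on the holes.

Otherwise, call the disequation *generic*. Then there is a hole $h$ such that, with everything else fixed, at most one value of $h$ gives $u=u'$. Indeed, some remaining pair has one of two forms:

- It equates a hole $h$ with a different operand. That operand is independent of $h$, or uses $h$ only strictly below its root. In both cases the equation has at most one solution.
- It equates an outer term with an open variable. Then some hole $h$ must equal a fixed subtree of that term.

Suppose there are $m$ holes and $q$ generic disequations. Choose $q+1$ candidates outside $K$ for each hole. Each generic disequation excludes at most $(q+1)^{m-1}$ of the $(q+1)^m$ assignments, so some assignment satisfies all of them. We may therefore drop the generic disequations, the conditions on open variables, and the equations. The remaining conditions are simple. ∎

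**Proof of Theorem 6.3.** We use two standard results.

- MSO formulae over a labeled, finitely branching full tree translate effectively into tree automata, whose emptiness is decidable [19].
- An MSO sentence about a disjoint union is effectively equivalent to a Boolean combination of statements "at least $j$ summands satisfy $\psi$", with $\psi$ in MSO [21].

By the second result, the last claim of the theorem follows from the first.

Let $\Gamma$ be the set of unary constructors of observed sorts. For $x\in W$, define a graph $U(x)$ as follows. Start with a path $0\to1\to\cdots$ in which $i$ carries the constructor $x(i)$. Then keep adding fresh predecessors until every node has exactly one predecessor for each constructor in $\Gamma$ that is applicable to its sort. For a finite string $u$ with $u^\omega\in W$, define $U^\circ(u)$ in the same way, starting from a cycle labeled by $u$.

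If $x$ is aperiodic, $U(x)$ is isomorphic to its component. If $u$ is *primitive*, that is, not a proper power, $U^\circ(u)$ is isomorphic to the component of $u^\omega$. Periodic components correspond to primitive strings up to rotation.

Both graphs are uniformly MSO-interpretable in the tree $(\Gamma\cup\{\#\})^*$ with $x$ or $u$ written on the branch $\#^*$. Take a tree automaton for the translation of $\psi$. All subtrees off this branch are the same unlabeled tree, and we can compute the states that accept it. Restricting runs to the branch thus gives a Büchi automaton and a finite automaton for
$$L=\{x\mid U(x)\models\psi\}\quad\text{and}\quad L^\circ=\{u\mid U^\circ(u)\models\psi\}.$$
Recall that the strings commuting with a nonempty string $v$ are the powers of its primitive root, so they form a regular language.

*Aperiodic components.* Suppose a reachable accepting state has two cycles with labels $v,v'$ that do not commute. Infinite concatenations of $vv'$ and $v'v$ give $\mathfrak c$ words in $L$. Only countably many are ultimately periodic, and components are countable. So $\mathfrak c$ aperiodic components satisfy $\psi$. If there is no such state, all words in $L$ are ultimately periodic. We can decide which case holds by testing, at each such state, whether all cycle labels commute with a shortest nonempty one.

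*Periodic components.* Primitive strings in regular languages were studied in [14], and the following pumping argument suffices here. Let the automaton for $L^\circ$ have $n$ states. Test whether it has an accepting run on a string $uvw$ in which $v$ labels a cycle, $1\le|v|\le n$, and $wu$ does not commute with $v$. This is decidable, since for each state and each $v$, the possible strings $wu$ form a regular language.

If the test succeeds, $uv^iw$ is primitive for all large $i$. For suppose its rotation $v^iwu$ equals $p^j$, with $p$ primitive and $j\ge2$. For large $i$, the prefix $v^i$ has periods $|v|$ and $|p|$ and length at least $|v|+|p|$. By the Fine–Wilf theorem [9], their greatest common divisor is also a period. Then $v$, and hence $wu$, is a power of $p$, a contradiction. So $\aleph_0$ periodic components satisfy $\psi$.

If the test fails, every accepted string longer than $n$ has the form $uvw$, where $v$ and $wu$ are nonempty and commute. Such a string is not primitive. We can therefore list all primitive strings in $L^\circ$. ∎

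### C.2 Levels 0 and 1

**Lemma C.1.** *To prove Theorems 6.4 and 6.5, it suffices to prove their bounds for satisfiability in structures where every parameter has at least two atoms.*

*Proof.* We use induction on the number of parameters. Structures in which $E$ has one atom correspond to structures for the signature in which $E$ is a one-element datatype. Normalize that signature by Steps 2–5 of Theorem 3.2.

Its level does not increase. A parameter or recursive sort that becomes small becomes a singleton, so no link or coloring is split into several. Sorts, arguments and links may disappear, but no new fork or path from a fork arises. A group that was not made of Cantor sorts either disappears or keeps its recursive constructors unchanged, so no Cantor sort is created.

The five classes are increasing and closed under finite unions and computable preimages, which proves the lemma. ∎

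We assume from now on that parameters have at least two atoms. Then every recursive sort is infinite, by Lemma A.1. The *$k$-type* of a graph is the set of sentences of quantifier rank at most $k$ that it satisfies. One can compute a finite list of sentences such that each graph satisfies one of them, and that sentence determines its $k$-type.

**Proof of Theorem 6.4.** At levels 0 and 1, the domain of every link is a parameter or a tuple of parameters, so its codomain is observed. Hence the values of observed sorts form an $O$-core $K$. We ask whether some such $K$ satisfies $\phi^O$, which we may take to assert that each parameter has at least two atoms. Let $k$ be its quantifier rank.

*Step 1: decomposition.* Let $F$ be the set of sorts to which a fork leads. It contains no recursive sort. Let $H$ consist of the values of sorts in $F$, the atoms of parameters that are forks, and the values whose root is a fork.

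The set $H$ is closed under arrows and disjoint from $W$, and its values have bounded height. So the possible graphs $H$ are axiomatized by a first-order sentence. It says that the graph is well-sorted, that links and colorings are total, and that each relevant constructor is applied exactly once to each tuple of arguments.

A value in $K\setminus H$ has at most one arrow, because tuples and forks lie in $H$. For $y\in H\cup W$, the *bush* of $y$ consists of the root $y$ and all values outside $H\cup W$ whose path first meets $H\cup W$ in $y$. Within the bush, the root carries only its sort and has no outgoing arrows. The *remainder* $R$ consists of the values whose path never meets $H\cup W$.

Bushes and the remainder satisfy the following rules.

1. Each node other than a root has a sort in $O\setminus F$ and the appropriate colors. It is either an atom of a parameter that is not a fork, with an arrow for its link if there is one, or it carries a constant or a unary constructor with the corresponding arrow. Arrows are well-sorted.
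2. Let $C$ be a unary constructor of an observed sort that is applicable to a node $y$. Then $y$ has exactly one $C$-predecessor, unless $C(y)\in H\cup W$, in which case it has none. The exception applies only to roots, namely if the root is a word or the sort of $C$ is in $F$.
3. In a bush, every node reaches the root. In the remainder, each constant of a sort in $O\setminus F$ occurs exactly once, and there is no cycle or infinite path of constructor arrows.

Conversely, take any $H$ satisfying the axioms and any coloring of $W$. Attach bushes and add a remainder obeying these rules. Following constructor arrows makes each node a value over the atoms of the resulting graph. Every value of an observed sort is a word, or a finite chain of unary constructors on a constant, an atom or a member of $H$. By the rules, it is represented exactly once. So the result is the core of a structure, provided it has enough atoms.

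*Step 2: bushes and remainders.* The rules are expressible in MSO and are preserved by countable elementary substructures. The graphs concerned consist of one partial unary function and unary predicates. Rabin proved that the MSO theory of the class of countable structures with one unary function is decidable [19]. Hence we can compute the possible $k$-types of remainders, and of bushes for each sort of root in $H$ or $W$.

*Step 3: composition.* Let $H^+$ and $W^+$ be $H$ and $W$, with their colors, in which each node is also colored by the $k$-type of its bush. The $k$-types of $H^+$, $W^+$ and $R$ determine that of $K$. In the Ehrenfeucht–Fraïssé game, a move in a bush is answered by first matching its root, and then using a strategy for the two bushes.

This dependence is effective, as in the theorem of Feferman and Vaught [8]. Indeed, add symbols for the three parts and for the map from bushes to their roots. The decomposition and the three types are then described by a first-order sentence. It implies $\phi^O$ or $\lnot\phi^O$, and proof search finds such an implication.

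It remains to check which of the finitely many triples of types are realized, using only possible bush types as colors. The three parts can be chosen independently. For $R$, this is Step 2. For $W^+$, it is an MSO question about $W$, which is decidable by Theorem 6.3. For $H^+$, it is a first-order satisfiability question, hence $\Pi^0_1$. At level 0, $H$ is empty and we obtain a decision procedure. ∎

### C.3 Levels 2, 3 and 4

Suppose first that the level is at most 3. Call a link *ground* if its domain contains no parameter. Lemma A.1 and Definition 4.3 give the following facts.

- A ground link has a countable domain or codomain, and hence a countable range.
- Every value of an observed sort is rational or an aperiodic word, since the arguments of a fork contain no Cantor sort.
- The sort of an aperiodic word contains a Cantor sort. So links send aperiodic words into countable sorts that contain no parameter.

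A *fragment* is a set $K$ of values, over some choice of atoms, with links and colorings defined on it. We require that it is closed under arrows, contains all rational values of observed sorts, and contains every component of $W$ that it meets.

A member of $K$ is *pinned* if it is reachable, by zero or more arrows, from a member of an unobserved sort or from a value taken by a ground link. An aperiodic component in $K$ is *loose* if none of its words is pinned, and we then call its words loose too.

**Lemma C.2.** *Let $y$ be a member of a fragment with a path to a loose word $x$.*

1. *If $y$ is a word, the path only takes tails.*
2. *Otherwise, $y$ is a finite chain of unary constructors on an atom, and it has exactly one arrow. The sort of that atom has a path to a Cantor sort in the sort graph.*

*Proof.* No member of the path is pinned. So all have observed sorts, and no arrow comes from a ground link. Each arrow therefore gives a path in the sort graph, and from every sort involved we can reach a Cantor sort. Since no fork leads to a Cantor sort, each arrow comes from a unary constructor or is the only link of a parameter that is not a fork. This proves part 1.

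If $y$ is not a word, the path uses a link. The first one starts at an atom $e$ of a parameter $E$ that is not a fork, and $y$ is a unary chain on $e$. If $y\ne e$, the sort of $y$ contains $E$ and differs from it, so it is not the domain of a link. ∎

The *bush* of a loose word $x$ consists of the root $x$ and the non-words whose path first meets $W$ in $x$. By Lemma C.2, bushes are disjoint trees attached only at their roots. The only arrows between the loose words with their bushes and the rest of the fragment are links that leave loose words.

Fix $k$. The *decoration* of a loose word consists of its colors, its images under links, and the $k$-type of its bush. Its *local type* is the isomorphism type of its decorated neighborhood of radius $3^k$ in $W$, with the center marked. There are countably many decorations and local types. Let $A(K)$ be the set of local types shared by infinitely many loose words of $K$.

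A *certificate* for $\phi$ consists of a set $B\supseteq O$ and a countable fragment $K_1$ with the following properties, where $k$ is the quantifier rank of $\phi^B$.

(a) The sorts in $B\setminus O$ contain no Cantor sort, and $K_1$ contains all their values. It omits infinitely many values of each recursive sort outside $B$.

(b) $K_1\models\phi^B$.

(c) Every component of $W$ outside $K_1$ can be decorated so that all its local types lie in $A(K_1)$.

**Lemma C.3.** *At levels up to 3, $\phi$ has a model with at least two atoms per parameter if and only if it has a certificate.*

*Proof.* First, suppose that $M\models\phi$. Let $B$ consist of $O$ and all sorts that are countable in $M$. Let $P$ be the closure under arrows of all values of countable sorts and all ranges of ground links. Then $P$ is countable. Adding all values of observed sorts gives a $B$-core $K$, which is a fragment whose pinned members lie in $P$.

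Expand $M$ by a predicate for $K$ and by the relation "$y$ is in the bush of the loose word $x$". Choose a countable elementary substructure $M_1$ that includes $P$. Also include, for each local type, all its words if there are finitely many, and infinitely many otherwise. Let $K_1=K\cap M_1$, over the atoms of $M_1$.

The substructure is closed under arrows and constructors. It contains each rational value over its atoms, since such a value is defined by a finite system of equations. So $K_1$ is a fragment. Properties (a) and (b) follow from the choice of $B$, elementarity and Theorem 6.2.

A loose word of $K$ that lies in $K_1$ is loose there. Its bush in $K_1$ is an elementary substructure of its bush in $K$, so local types are unchanged. A component outside $K_1$ is aperiodic and avoids $P$, so it is loose in $K$. Each of its local types occurs outside $K_1$, and hence infinitely often inside. Its decoration in $K$ proves (c).

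Conversely, suppose we have a certificate. Add all missing components to $K_1$, with colors and links given by decorations as in (c). To each new word, attach a fresh copy of the bush of a word of $K_1$ with the same local type. Call the result $K_2$. By Lemma C.2, the new non-words are unary chains on new atoms, so $K_2$ is a set of values over its atoms.

We check that $K_2$ contains all values of the sorts in $B$. Those without new atoms lie in $K_1$ or are new words. Let $e$ be a new atom, copied from $e_0$.

- The sort of $e$ has a path to a Cantor sort, so no fork lies above $e$ in a value of an observed sort. Such a value is thus $c(e)$ for a unary chain $c$. The value $c(e_0)$ is rational and lies in the same bush as $e_0$. Hence $c(e)\in K_2$.
- No sort in $B\setminus O$ contains the sort of $e$. Otherwise $e_0$ would occur in a value of that sort. By (a), it would be pinned, and so would the root of its bush.

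In particular, all links and colorings are total, and they define a structure $M$. We have added only values of observed sorts, so (a) shows that $K_2$ is a $B$-core of $M$. By Theorem 6.2 and (b), it remains to show that $K_1$ and $K_2$ have the same $k$-type.

Let $W_1$ be the decorated graph of loose words of $K_1$, and let $W_2$ be $W_1$ together with the new words. By (c), each local type occurs the same finite number of times in both, or infinitely often in both. The same follows for neighborhoods of smaller radius. Hanf's argument [12] now applies, even though there may be infinitely many decorations.

In detail, put $r_j=(3^j-1)/2$. With $j$ rounds left, Duplicator maintains an isomorphism between the decorated $r_j$-neighborhoods of the chosen words. She answers a move within distance $2r_{j-1}+1$ of them by this isomorphism. For any other move, she chooses an equally distant word, meaning one beyond that bound, with the same type of $r_{j-1}$-neighborhood. It exists because both graphs have the same finite number of nearby words of that type.

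This strategy extends to $K_1$ and $K_2$. A move in a bush is answered by matching its root and then playing on two bushes of equal $k$-type. Moves in the common rest of the two graphs are copied. Links from words into that rest are preserved, because their values are part of the decorations. Hence $K_2\models\phi^B$ and $M\models\phi$. ∎

**Proof of Theorem 6.5.** *Level 3.* A certificate, together with witnesses for the omitted values in (a), is coded by one real. Whether a tree is a value is arithmetical by König's lemma. The values that a fragment must contain are rational or lie in the component of a listed word, and the values of sorts in $B\setminus O$ are rational. So all requirements except (c) are arithmetical in the code.

Condition (c) says that for every word outside $K_1$, there is a decoration of its countable component with an arithmetical property. It is therefore $\Pi^1_2$. By Lemma C.3, satisfiability is $\Sigma^1_3$.

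*Level 2.* No link is defined on an aperiodic word. Hence there are finitely many decorations and local types. For each set $A$ of local types, "this component can be decorated using only local types in $A$" is an MSO sentence.

By Theorem 6.3, this sentence fails in no aperiodic component or in $\mathfrak c$ of them, and we can decide which. The fragment $K_1$ contains all periodic components and only countably many others. So (c) holds exactly if the first alternative applies to $A(K_1)$. Thus (c) is arithmetical too, and satisfiability is $\Sigma^1_1$.

*Level 4.* Let $M\models\phi$. There are at most $\mathfrak c^{\aleph_0}=\mathfrak c$ values over any set of at most $\mathfrak c$ atoms. We can therefore build an increasing $\omega_1$-chain of elementary substructures of size at most $\mathfrak c$, each containing all values over the atoms of the earlier ones. A value has countably many atoms, so the union of the chain consists of exactly the values over its own atoms. It is thus a structure of size at most $\mathfrak c$ that satisfies $\phi$.

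In such a structure, atoms and values are coded by reals. The sets of atoms, the links, the colorings and the satisfaction relation together form one set of reals. The correctness of this set can be stated with quantifiers over numbers and reals. Hence satisfiability is $\Sigma^2_1$. ∎
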